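\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{float,algorithm,hyperref}
\setlist[enumerate]{label=(\roman*), align=left}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The optimal step length prevents Halpern acceleration of projection and contraction methods for variational inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern anchoring improves the residual of many methods for variational inclusion problems from $O(n^{-1/2})$ to $O(n^{-1})$. We show that it does not do so for the projection--contraction method, and that the cause is the optimal step length which defines that method. For the anchored double inertial algorithm DIPCM of Uddin, Alshahrani and Ansari, with their weights $\alpha_n=1/(n+1)$, the worst-case number of iterations needed to reach the residual $\varepsilon$ has exact order $\varepsilon^{-2}$. For regularly decreasing weights of order $n^{-\kappa}$, $0<\kappa\le1$, the smallest residual among the iterations $N,\dots,2N$ has exact worst-case order $\sqrt{\alpha_N}$. No prescribed nonsummable weights, however irregular, guarantee the residual $O(n^{-1/2}(\log n)^{-1-\epsilon})$. These lower bounds hold in $\R^4$, with or without inertia. The best-iterate rate $O(n^{-1})$ is recovered if the step length is frozen, or if each anchoring weight is made proportional to the step actually taken.
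\end{abstract}

\section{Introduction}

Variational inclusions give a common form to constrained minimization, saddle point problems and variational inequalities; see \cite{BC}. Given a real Hilbert space $\HH$, a maximal monotone operator $A\colon\HH\to2^{\HH}$ and a monotone $L$-Lipschitz operator $B\colon\HH\to\HH$, one seeks $x\in\HH$ with
\begin{equation}\label{problem}
0\in A(x)+B(x).
\end{equation}
We write $\Omega$ for the set of solutions and $J^A_\lambda=(I+\lambda A)^{-1}$ for the resolvent.

Two classical methods solve \eqref{problem} without cocoercivity of $B$. From a point $w_n$, both compute
\begin{equation}\label{yd}
y_n=J^A_{\lambda_n}(w_n-\lambda_nB(w_n)),\qquad e_n=w_n-y_n,\qquad d_n=e_n-\lambda_n\big(B(w_n)-B(y_n)\big).
\end{equation}
Tseng's method \cite{Tseng} then moves to $w_n-d_n$. The projection--contraction method (PCM), due to He \cite{He} and Sun \cite{Sun} for variational inequalities and to Zhang and Wang \cite{ZW} for inclusions, moves to
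\begin{equation}\label{pcm}
u_n=w_n-\gamma\eta_nd_n,\qquad \eta_n=\frac{\langle e_n,d_n\rangle}{\|d_n\|^2},
\end{equation}
where $\gamma\in(0,2)$, and $\eta_n=0$ if $d_n=0$. The step length $\eta_n$ is called optimal because it maximizes the guaranteed decrease of the squared distance to $\Omega$. It is the usual explanation for the good performance of the PCM \cite{CGH}.

Anchoring, introduced by Halpern \cite{Halpern}, pulls each iterate toward a fixed point of the space with a weight $\alpha_n\to0$. It forces strong convergence, and it also accelerates. For nonexpansive maps, weights such as $1/(n+1)$ give the residual $O(1/n)$ \cite{SS,Lieder}. The same rate holds for anchored extragradient and splitting methods with monotone Lipschitz operators \cite{YR21,COZ,Chen}; see also \cite{Dia,SPR}.

Dey \cite{Dey} combined anchoring with an inertial PCM. Recently, Uddin, Alshahrani and Ansari \cite{UAA} added a second inertial step and an adaptive stepsize. Their algorithm DIPCM is anchored at the origin and reads
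\[
z_n=x_n+\beta_n(x_n-x_{n-1}),\quad w_n=x_n+\theta_n(x_n-x_{n-1}),\quad x_{n+1}=(1-\alpha_n-\sigma_n)z_n+\sigma_nu_n .
\]
They obtain strong convergence to $P_\Omega(0)$, without a rate. For their unanchored algorithm they show that $\|e_n\|<\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. In their experiments DIPCM uses the accelerating weights $\alpha_n=1/(n+1)$, and on one problem it needs a thousand times fewer iterations than its competitors. This suggests the following question.
\begin{center}
\emph{Does anchoring accelerate the projection--contraction method?}
\end{center}
The results quoted above do not decide it, since the map $w_n\mapsto u_n$ is only quasi-nonexpansive. The closest work known to us is that of Barros et al.\ \cite{Barros}, who give upper bounds for Halpern iterations of quasi-nonexpansive maps under an error bound.

We answer the question in the negative. Our contributions are as follows.
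\begin{enumerate}
\item For the parameters used in \cite{UAA}, the worst-case complexity of DIPCM has exact order $\varepsilon^{-2}$ (Theorem~\ref{thm:harmonic}).
\item Other weights do not help. For weights of order $n^{-\kappa}$ we obtain the exact order $\sqrt{\alpha_n}$ (Theorems~\ref{thm:upper} and~\ref{thm:power}). For arbitrary prescribed weights, the rate $n^{-1/2}$ cannot be improved by more than a logarithmic factor (Theorem~\ref{thm:any}).
\item The loss is due to $\eta_n$. Replacing it by a constant, or matching the weights to it, gives the best-iterate rate $O(1/n)$ (Theorem~\ref{thm:matched}).
\end{enumerate}

The mechanism is a resonance. On a slow rotation, the iterates circle the solution. The anchor pulls them outward on one half of the circle and inward on the other. At constant speed these effects cancel. We build problems on which $\eta_n$ is slightly smaller on the first half. The iterates then linger where the pull is outward, and the anchor holds them away from the solution. Slow rotations are the known worst case for the unanchored proximal point algorithm \cite{GY}; the new ingredient is their interaction with $\eta_n$ and the anchor.

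Section~\ref{S:2} lists the facts that we use. Section~\ref{S:3} states the algorithm and proves, in this order, the upper bound, the lower bounds and the accelerated rate for matched weights. Section~\ref{S:4} contains concluding remarks.

\section{Preliminaries}\label{S:2}

We regard $\CC$ as $\R^2$, with $\langle p,q\rangle=\re(p\bar q)$, and $\CC^2$ as $\R^4$.

\begin{definition}
A subset of $\HH\times\HH$ is monotone if $\langle x-y,u-v\rangle\ge0$ for any two of its elements $(x,u)$ and $(y,v)$. An operator is maximal monotone if its graph is monotone and lies in no larger monotone set.
\end{definition}

\begin{lemma}{\rm(\cite[Chapters 20, 23 and 25]{BC})}\label{lem:mono}
Every monotone set lies in the graph of a maximal monotone operator. The resolvents of a maximal monotone operator are everywhere defined and nonexpansive, and its graph is sequentially weak--strong closed. If $A$ is maximal monotone and $B\colon\HH\to\HH$ is monotone and Lipschitz, then $A+B$ is maximal monotone.
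\end{lemma}

\begin{lemma}{\rm(\cite[Lemma 2.5]{Xu})}\label{lem:xu}
Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.
\end{lemma}

\begin{lemma}{\rm(LaSalle's principle, \cite[Section 4.2]{Khalil})}\label{lem:lasalle}
Let $f\colon\R^2\to\R^2$ be Lipschitz and let $V$ be a $C^1$ function with $\langle\nabla V,f\rangle\ge0$. Every bounded solution of $\dot X=f(X)$ approaches the largest invariant subset of $\{\langle\nabla V,f\rangle=0\}$.
\end{lemma}

\section{Algorithms and Their Convergence}\label{S:3}

The following assumptions are in force in the whole section.

\begin{assumption}\label{ass}
\begin{itemize}
\item[\rm(A1)] $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz, and $\Omega\ne\emptyset$.
\item[\rm(A2)] $\mu\in(0,1)$, $\gamma\in(0,2)$, $\lambda_1>0$, $\xi_n\ge0$ and $\sum\xi_n<\infty$.
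\item[\rm(A3)] $\alpha_n>0$ and $a\le\sigma_n\le1-\alpha_n$ for some $a>0$. Moreover, $\varepsilon_n\ge0$ and $\sum\varepsilon_n/\alpha_n<\infty$.
\item[\rm(A4)] $L>\mu/\lambda_1$.
\end{itemize}
\end{assumption}

Condition (A4) only says that the class of problems is not too small. It is not used in the upper bounds.

\begin{algorithm}[H]
\caption{Double inertial PCM with anchoring (DIPCM, \cite{UAA})}\label{alg:1}
\begin{description}
\item[Step 0.] Take $x_0,x_1\in\HH$ and put $n=1$.
\item[Step 1.] Take $\beta_n,\theta_n\in[0,1]$ with $\max\{\beta_n,\theta_n\}\|x_n-x_{n-1}\|\le\varepsilon_n$, and put
\[z_n=x_n+\beta_n(x_n-x_{n-1}),\qquad w_n=x_n+\theta_n(x_n-x_{n-1}).\]
\item[Step 2.] Compute \eqref{yd}. If $e_n=0$, stop. Otherwise compute \eqref{pcm} and
\[x_{n+1}=(1-\alpha_n-\sigma_n)z_n+\sigma_nu_n.\]
\item[Step 3.] With the convention $1/0=\infty$, put
\begin{equation}\label{lambda}
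\lambda_{n+1}=\min\left\{\frac{\mu\|e_n\|}{\|B(w_n)-B(y_n)\|},\ \lambda_n+\xi_n\right\}.
\end{equation}
Increase $n$ by one and return to Step 1.
\end{description}
\end{algorithm}

Any rule may be used in Step~1, including the rule of \cite{UAA} and the choice $\beta_n=\theta_n=0$. If the algorithm stops, all later residuals $\|e_n\|$ are taken to be zero.

\begin{definition}
An instance of size $R\ge1$ consists of a problem satisfying {\rm(A1)} and starting points such that $\|x_0\|$, $\|x_1\|$ and $\|P_\Omega(0)\|$ are at most $R$.
\end{definition}

The letters $c,C$ denote positive constants which may change from line to line. They, and the constants in $O(\cdot)$, depend only on $L$ and on the parameters of the algorithm.

Put $\nu=(1+\mu)/2$, and call the index $n$ \emph{regular} if $\|e_n-d_n\|\le\nu\|e_n\|$. The next lemma contains the standard estimates for the PCM (compare \cite{UAA}), in a form that is uniform over instances.

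\begin{lemma}\label{lem:basic}
Let $\{w_n\}$ be any sequence with $e_n\neq0$, let \eqref{yd}, \eqref{pcm} and \eqref{lambda} hold, and let $x^*\in\Omega$.
\begin{enumerate}
\item We have $c\le\lambda_n\le C$, and at most $C$ indices are not regular.
\item For every $n$, $d_n/\lambda_n\in(A+B)(y_n)$ and $\|u_n-w_n\|\le\gamma\|e_n\|\le C\|w_n-x^*\|$.
\item For regular $n$, we have $(1-\nu)\|e_n\|\le\|d_n\|\le2\|e_n\|$, $\frac12\le\eta_n\le\frac1{1-\nu}$ and
\[\|u_n-x^*\|^2\le\|w_n-x^*\|^2-c\|e_n\|^2.\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Induction gives $\min\{\lambda_1,\mu/L\}\le\lambda_n\le\lambda_1+\sum\xi_j$. Hence $\log\lambda_n$ is bounded and increases by at most $C\xi_n$ at step $n$. At an irregular index it decreases by at least $\log(\nu/\mu)$.

(ii) The inclusion follows from the definition of the resolvent. The inequalities follow from the Cauchy--Schwarz inequality and $\|y_n-x^*\|\le(1+\lambda_nL)\|w_n-x^*\|$.

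(iii) The bounds on $\|d_n\|$ and the upper bound on $\eta_n$ are immediate. Squaring $\|e_n-d_n\|\le\|e_n\|$ gives $\eta_n\ge1/2$. By monotonicity, $\langle d_n,w_n-x^*\rangle\ge\langle d_n,e_n\rangle=\eta_n\|d_n\|^2$. Therefore $\|u_n-x^*\|^2\le\|w_n-x^*\|^2-\gamma(2-\gamma)\eta_n^2\|d_n\|^2$.
\end{proof}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
On every instance of size $R$, Algorithm~\ref{alg:1} satisfies
\[
\min_{N\le n\le2N}\|e_n\|^2\le\frac1N\sum_{n=N}^{2N}\|e_n\|^2\le\frac{CR^2}{N}\Big(1+\sum_{n=N}^{2N}\alpha_n\Big),\qquad N\ge1.
\]
\end{theorem}

\begin{proof}
Let $x^*=P_\Omega(0)$ and $a_n=\|x_n-x^*\|$. The point $x_{n+1}$ is a convex combination of $z_n$, $u_n$ and $0$. By Lemma~\ref{lem:basic}, we have $a_{n+1}\le(1-\alpha_n)(a_n+\varepsilon_n)+\alpha_nR$ at regular indices, and $a_{n+1}\le C(a_n+\varepsilon_n+R)$ at the at most $C$ others. Since $\sum\varepsilon_n<\infty$ and $R\ge1$, it follows that $a_n\le CR$ and $\|e_n\|\le CR$ for all $n$. At regular indices, convexity of $\|\cdot\|^2$ and $\sigma_n\ge a$ give
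\[
c\|e_n\|^2\le a_n^2-a_{n+1}^2+CR^2(\varepsilon_n+\alpha_n).
\]
At irregular indices the same holds after adding $CR^2$ on the right. Summation proves the theorem.
\end{proof}

\subsection{A Family of Problems in $\R^4$}

For $r\ge0$ and $p\in\CC$, let
\[
h_r(p)=\frac{\re p}{\sqrt{r^2+|p|^2}},\qquad h_0(0)=0 .
\]
Direct differentiation shows that, uniformly in $r\ge0$ and $p\ne0$,
\begin{equation}\label{h}
|h_r(p)|\le1,\qquad |p|\,|\nabla h_r(p)|\le1,\qquad |p|^2\|\nabla^2h_r(p)\|\le C.
\end{equation}
The following lemma produces problems on which the PCM is a slow planar rotation whose speed is modulated by $h_r$.

\begin{lemma}\label{lem:family}
There are constants $\bar\eta\in(0,1)$, $\delta\in(0,\frac12]$ and $K\ge1$ with the following property. For $r\ge0$, $0<\omega\le1/K$ and $R\ge1$, put
\[
m=i\omega+K\omega^2,\qquad \eta(p)=\bar\eta\,\big(1-\delta h_r(p)\big).
\]
Then there are operators $A,B$ on $\CC^2$ satisfying {\rm(A1)}, with $(-R,0)\in\Omega$, such that $\lambda_n=\lambda_1$ and $w_n=R(p-1,0)$, $p\neq0$, imply
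\begin{equation}\label{family}
d_n=R(mp,0),\qquad \eta_n=\eta(p),\qquad \lambda_{n+1}=\lambda_1,\qquad \|e_n\|\ge\tfrac12R\omega|p| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell=\lambda_1L>\mu$. We first construct operators $A_0,B_0$ for the stepsize $1$, with a solution at the origin.

\textbf{Step 1: the constants.} For $0<k\le\mu$, let $\Gamma$ be the set of $\zeta\in\CC$ with
\begin{equation}\label{circle}
(1+k^2)|\zeta|^2=\mu^2\big(|1-k\zeta|^2+|\zeta|^2\big).
\end{equation}
Equivalently, $Q(\zeta):=(1+k^2)(1-\mu^2)|\zeta|^2+2\mu^2k\re\zeta-\mu^2=0$. Thus $\Gamma$ is a circle with real center, and it has exactly one positive real point $\zeta_+$. We have
\[
Q\Big(\frac{k}{1+k^2}\Big)=\frac{k^2-\mu^2}{1+k^2}.
\]
Hence $\zeta_+>k/(1+k^2)$ for $k<\mu$, and $\zeta_+\to\mu/(1+\mu^2)$ as $k\uparrow\mu$. Consequently $1+k^2-k/\zeta_+$ is positive and tends to $0$. We can therefore fix $k<\mu$, and then a nonreal $\zeta_0\in\Gamma$ near $\zeta_+$, such that $\psi:=1+k^2-k/\zeta_0$ and $\bar\eta:=1-k\re\zeta_0$ satisfy
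\[
\re\psi>0,\qquad k+|\psi|<\ell,\qquad 0<\bar\eta<1 .
\]
Near $\zeta_0$, the circle is a smooth graph over the real axis. So there is a smooth function $Z$, defined near $\bar\eta$ and with values in $\Gamma$, such that $Z(\bar\eta)=\zeta_0$ and $1-k\re Z(t)=t$.

\textbf{Step 2: the operator $B_0$.} For small $\delta$, put $g(p)=mp$ and $f(p)=Z(\eta(p))\,mp$. Let $\Delta$ denote the difference of the values at two points of $\CC$. By \eqref{h}, the map $p\mapsto(Z(\eta(p))-\zeta_0)p$ is $C\delta$-Lipschitz, with $C$ independent of $\delta$ and $r$. Thus
\begin{equation}\label{pert}
|\Delta f-\zeta_0\Delta g|\le C\delta|\Delta g| .
\end{equation}
For small $\delta$, the contraction principle shows that $f$ is a bijection of $\CC$, and $|\Delta f|\ge\frac12|\zeta_0||\Delta g|$. Define $\Psi\colon\CC\to\CC$ by
\[
\Psi(-f(p))=kg(p)-(1+k^2)f(p).
\]
Then $\Psi(0)=0$. At $v=-f(p)$ we have $\Psi(v)-\psi v=k(g(p)-f(p)/\zeta_0)$, and by \eqref{pert} this is a $C\delta$-Lipschitz function of $v$. We fix $\delta\le1/2$ so small that $\Psi$ is monotone and $(\ell-k)$-Lipschitz. This choice does not depend on $m$ or $r$. The operator
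\[
B_0(p,v)=(-kv,\ kp+\Psi(v))
\]
is then monotone and $\ell$-Lipschitz.

\textbf{Step 3: the operator $A_0$.} For $p\in\CC$, put
\[
w=(p,0),\qquad e=(g-kf,\ f),\qquad y=w-e,
\]
where $g=g(p)$ and $f=f(p)$. By \eqref{pert}, there is $K\geq1$, independent of $m$ and $r$, with $\|\Delta e\|^2\le\frac K2|\Delta g|^2$. This defines $K$. Since $B_0(w)=(0,kp)$ and $|m|^2\le2\omega^2$,
\[
\langle\Delta e-\Delta B_0(w),\Delta y\rangle=\langle\Delta g,\Delta p\rangle-\|\Delta e\|^2\ge\Big(K\omega^2-\frac K2|m|^2\Big)|\Delta p|^2\ge0 .
\]
So the pairs $(y,\,e-B_0(w))$, $p\in\CC$, form a monotone set. Let $A_0$ be a maximal monotone extension of it. By construction, $y=J^{A_0}_1(w-B_0(w))$. The value $p=0$ shows that $0\in A_0(0)+B_0(0)$.

\textbf{Step 4: verification.} From the definition of $\Psi$,
\[
B_0(w)-B_0(y)=\big(-kf,\ k(g-kf)-\Psi(-f)\big)=(-kf,\ f).
\]
Hence $d:=e-(B_0(w)-B_0(y))=(g,0)$, and $\langle e,d\rangle=(1-k\re Z(\eta(p)))|g|^2=\eta(p)\|d\|^2$. Since $Z(\eta(p))\in\Gamma$, equation \eqref{circle} says that $\|B_0(w)-B_0(y)\|=\mu\|e\|$. In particular, $\|e\|\ge\|d\|/2\ge\omega|p|/2$. Finally, put $x^*=(-R,0)$ and
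\[
A(x)=\frac R{\lambda_1}A_0\Big(\frac{x-x^*}R\Big),\qquad B(x)=\frac R{\lambda_1}B_0\Big(\frac{x-x^*}R\Big).
\]
These operators satisfy (A1), the first term in \eqref{lambda} equals $\lambda_1$, and \eqref{family} follows.
\end{proof}

Suppose that Algorithm~\ref{alg:1} starts in the plane $\CC\times\{0\}$ on one of these problems. It then stays in this plane, and $\lambda_n=\lambda_1$ throughout. Write
\[
x_n=R(p_n-1,0),\qquad w_n=R(q_n-1,0),\qquad t_n=\gamma\sigma_n .
\]
In the coordinate $p$, the solution is $0$ and the anchor is $1$. Since $p\mapsto\eta(p)p$ is Lipschitz by \eqref{h}, the algorithm becomes
\begin{equation}\label{planar}
p_{n+1}=F_n(p_n)+\iota_n,\qquad F_n(p)=(1-\alpha_n)p+\alpha_n-t_n\eta(p)\,mp,
\end{equation}
where the inertial terms satisfy
\begin{equation}\label{iota}
|\iota_n|+|q_n-p_n|\le C\min\{\varepsilon_n/R,\ |p_n-p_{n-1}|\}.
\end{equation}
The algorithm stops only if $q_n=0$. We continue \eqref{planar} formally, without inertia, beyond such an index. In each application we check that no such index occurs in the relevant range.

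\subsection{Lower Bound for Arbitrary Weights}

Put $S_n=\sum_{j<n}\alpha_j$. The next lemma shows that the iterates cannot all remain near the solution. Its proof is a discrete version of the classical Bendixson--Dulac argument. The rotation almost preserves area weighted by $1/\eta$, whereas the anchoring step expands this weighted area near the solution.

\begin{lemma}\label{lem:area}
There is a constant $c_1\in(0,1/K]$ with the following property. Let $\omega\le c_1$, $1\le M<N$ and
\begin{equation}\label{rcond}
0<r\le c_1\,\frac{S_N-S_M}{1+S_N+N\omega^2}.
\end{equation}
Then there are $R\ge1$, starting points $p_0=p_1$ with $|p_1-1|<1$, and an index $j\in[M,N]$ such that $|p_j|>r$, $|q_j|>r$, and $q_n\ne0$ for all $n\le N$.
\end{lemma}

\begin{proof}
We first take $\iota_n=0$. Since $r>0$, the function $\eta$ is smooth. For a smooth map $F$ of the plane, put
\[
\mathcal J_F(p)=\frac{\eta(p)}{\eta(F(p))}\det DF(p).
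\]
This quantity obeys the chain rule, and the factor in front of the determinant lies in $[\frac13,3]$. Write $F_n=H_n\circ G_n$, where
\[
G_n(p)=p-t_n'\eta(p)\,mp,\qquad H_n(q)=(1-\alpha_n)q+\alpha_n,\qquad t_n'=\frac{t_n}{1-\alpha_n}<2 .
\]
The map $G_n-I$ is $C\omega$-Lipschitz. So, for small $c_1$, each $F_n$ is a diffeomorphism and $|G_n(p)-p|\le|p|/2$.

\textbf{Claim 1.} $\log\mathcal J_{G_n}\ge-C\omega^2$.

By \eqref{h} and Taylor's formula, both $\det DG_n(p)$ and $\eta(G_n(p))/\eta(p)$ are equal to
\[
1-t_n'\omega\langle\nabla\eta(p),ip\rangle+O(\omega^2).
\]
The middle term is $O(\omega)$, so their quotient is $1+O(\omega^2)$.

\textbf{Claim 2.} $\log\mathcal J_{H_n}(q)\ge-C\alpha_n$ for all $q$. If $|q|\le2r$ and $|H_n(q)|\le2r$, then $\log\mathcal J_{H_n}(q)\ge(c/r-C)\alpha_n$.

Let $\tau^*=-\log(1-\alpha_n)$. Since $1-\alpha_n\ge a$, we have $\alpha_n\le\tau^*\le\alpha_n/a$. The path $q(\tau)=1+e^{-\tau}(q-1)$, $0\le\tau\le\tau^*$, runs along the segment from $q$ to $H_n(q)$, with velocity $1-q(\tau)$. Let $\partial_1$ be the derivative in the real direction. Along the path, \eqref{h} gives
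\[
-\frac{d}{d\tau}\log\eta=\frac{\bar\eta\delta}{\eta}\big(\partial_1h_r-\langle\nabla h_r,q(\tau)\rangle\big)\ge c\,\frac{r^2+(\im q(\tau))^2}{(r^2+|q(\tau)|^2)^{3/2}}-C .
\]
The last fraction is nonnegative, and it is at least $5^{-3/2}/r$ when $|q(\tau)|\le2r$. We integrate and use $\det DH_n=e^{-2\tau^*}$ to obtain the claim.

Now let $D=\{p:|p-1|<1\}$ and $\Phi=F_{N-1}\circ\dots\circ F_1$. Suppose that every trajectory with $p_1\in D$ satisfies $|p_n|\le r$ for all $n\in[M,N]$. By the two claims,
\[
\log\det D\Phi\ge\frac cr(S_N-S_M)-C(1+S_N+N\omega^2)\qquad\text{on }D .
\]
For small $c_1$, the right side is positive by \eqref{rcond}. As $\Phi$ is injective, $\Phi(D)$ has area greater than $\pi$. But it lies in a disc of radius $r\le1$, which is a contradiction.

Hence the set of $p_1\in D$ with $|p_j|>r$ for some $j\in[M,N]$ is nonempty, and it is open. At most $N$ points $p_1$ lead to $p_n=0$ for some $n\le N$. Choose $p_1$ in this open set, different from those points. Finally, restore the inertial terms. By \eqref{iota} and the continuity of the maps $F_n$, the points $p_n$ and $q_n$ with $n\le N$ tend to the trajectory just chosen as $R\to\infty$. Every sufficiently large $R$ therefore has the required properties.
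\end{proof}

Let $W(n)$ be the supremum of $\|e_n\|/R$ over all $R\ge1$ and all instances of size $R$ in $\R^4$.

\begin{theorem}\label{thm:any}
For every choice of parameters satisfying Assumption~\ref{ass}, and every $N\ge1$,
\begin{equation}\label{any}
\max_{N\le n\le2N}W(n)\ge c\,\frac{S_{2N}-S_N}{\sqrt{N(1+S_{2N})}} .
\end{equation}
Consequently, if $\sum\alpha_n=\infty$, then for every $\epsilon>0$,
\[
\limsup_{n\to\infty}\ \sqrt n\,(\log n)^{1+\epsilon}\,W(n)=\infty .
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:area} to the interval $[N,2N]$, with
\[
\omega=c_1\sqrt{\frac{1+S_{2N}}{2N}}\le c_1,\qquad r=\frac{c_1(S_{2N}-S_N)}{2(1+S_{2N})} .
\]
By \eqref{family}, $\|e_j\|\ge R\omega r/2$ for some $j\in[N,2N]$. This is \eqref{any}. It implies
\[
\sqrt N\max_{N\le n\le2N}W(n)\ge c\big(\sqrt{1+S_{2N}}-\sqrt{1+S_N}\big).
\]
If $S_n\to\infty$, the sum of the right sides over $N=2^l$ diverges. If $W(n)$ were $O(n^{-1/2}(\log n)^{-1-\epsilon})$, the left sides would be $O(l^{-1-\epsilon})$, which is summable.
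\end{proof}

\subsection{Exact Rates}

When the ratio $\alpha_n/\sigma_n$ decreases, a trajectory that is away from the solution stays away as long as $\alpha_n\ge\omega^2$. We prove this by first-order averaging over the rotation.

\begin{lemma}\label{lem:persist}
There is a constant $c_2\in(0,c_1]$ with the following property. Let $\omega\le c_2$, $0<s\le c_2$ and $0\le r\le s$. Suppose that, for $j\le n\le N$, the ratio $\alpha_n/\sigma_n$ is nonincreasing and
\begin{equation}\label{pcond}
\omega^2\le\alpha_n\le c_2s\omega,\qquad|\iota_n|\le c_2\alpha_n .
\end{equation}
If $|p_j|\ge s$, then $|p_n|\ge s/2$ for all $j\le n\le N$.
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $c_2$, which is taken small. Write $p_n=\varrho_ne^{i\phi_n}$. Projecting \eqref{planar} on the direction of $p_n$ and using \eqref{pcond}, we get
\begin{equation}\label{radial}
\varrho_{n+1}\ge\varrho_n+\alpha_n(\cos\phi_n-C\varrho_n-c_2).
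\end{equation}
Suppose that the conclusion fails. Let $l'$ be the first index in $(j,N]$ with $\varrho_{l'}<s/2$, and let $l-1$ be the last index before $l'$ with $\varrho_{l-1}\ge s$. Since $\alpha_{l-1}\le c_2^2s$, inequality \eqref{radial} gives $\varrho_l\ge7s/8$. Thus $l<l'$, and $s/2\le\varrho_n<s$ for $l\le n<l'$.

For these $n$, we have $p_{n+1}/p_n=1-i\omega t_n\eta(p_n)+O(\omega^2+\alpha_n/s)$. So the arguments can be chosen with
\begin{equation}\label{angle}
\phi_{n+1}-\phi_n=-\omega t_n\eta(p_n)+O(c_2\omega).
\end{equation}
Let $\Theta(\phi)=\sin\phi+\frac\delta{16}\sin2\phi$. Since $\varrho_n\ge r/2$ and $\bar\eta/\eta\ge2/3$,
\begin{align}
\frac{\bar\eta}{\eta(p_n)}\cos\phi_n&=\cos\phi_n+\delta\,\frac{\bar\eta}{\eta(p_n)}\,\frac{\varrho_n}{\sqrt{r^2+\varrho_n^2}}\cos^2\phi_n\notag\\
&\ge\cos\phi_n+\frac\delta4\cos^2\phi_n=\Theta'(\phi_n)+\frac\delta8 .\label{gain}
\end{align}
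Put $b_n=\alpha_n/(\bar\eta\omega t_n)$. This sequence is nonincreasing, and $b_n\le Cc_2s$. By \eqref{angle},
\[
b_n\big(\Theta(\phi_{n+1})-\Theta(\phi_n)\big)=-\alpha_n\frac{\eta(p_n)}{\bar\eta}\Theta'(\phi_n)+O(c_2\alpha_n).
\]
We add this to \eqref{radial}, and use \eqref{gain}, $\varrho_n\le c_2$ and $\eta/\bar\eta\ge1/2$. The result is
\[
\varrho_{n+1}-\varrho_n+b_n\big(\Theta(\phi_{n+1})-\Theta(\phi_n)\big)\ge\alpha_n\Big(\frac\delta{16}-Cc_2\Big)\ge0 .
\]
Summing over $l\le n<l'$ and applying Abel's inequality, we obtain
\[
\varrho_{l'}\ge\varrho_l-2b_l\max|\Theta|\ge\tfrac78s-Cc_2s>\tfrac12s .
\]
This contradicts the choice of $l'$.
\end{proof}

\begin{theorem}\label{thm:power}
Suppose that $cn^{-\kappa}\le\alpha_n\le Cn^{-\kappa}$ for some $\kappa\in(0,1]$, and that $\alpha_n/\sigma_n$ is eventually nonincreasing. Then, for every large $N$, there is an instance in $\R^4$, of some size $R$, on which
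\[
\min_{N\le n\le2N}\|e_n\|\ge cR\sqrt{\alpha_N}.
\]
On every instance of size $R$, the same minimum is at most $CR\sqrt{\alpha_N}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, put $\omega^2=\min_{n\le2N}\alpha_n$, which has order $N^{-\kappa}$, and $M=\lceil N^{3/4}\rceil$. Both $S_N-S_M$ and $1+S_N+N\omega^2$ have order $N^{1-\kappa}$ if $\kappa<1$, and order $\log N$ if $\kappa=1$. So \eqref{rcond} holds for all large $N$ with a fixed $r\in(0,c_2]$. Lemma~\ref{lem:area} gives an instance and an index $j\in[M,N]$ with $|p_j|>r$, such that the algorithm does not stop up to time $N$.

For $n\ge M$ we have $\alpha_n/\omega\le CN^{-\kappa/4}$. Also, $|\iota_n|/\alpha_n\le C\varepsilon_n/\alpha_n$ tends to zero. For large $N$, Lemma~\ref{lem:persist} therefore applies on $[j,2N]$ with $s=r$. Hence $|q_n|\ge r/2-C\varepsilon_n\ge r/4$ for $N\le n\le2N$, and \eqref{family} gives $\|e_n\|\ge R\omega r/8$.
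\end{proof}

In the last two theorems, a large $R$ serves only to control the inertial terms; without inertia one can take $R=1$. For the weights used in \cite{UAA}, we can take $R=1$ in any case, start at the anchor, and bound every residual from the first iteration on.

\begin{theorem}\label{thm:harmonic}
Let $\alpha_n=1/(n+1)$. Suppose that $\sigma_n$ converges and that $\alpha_n/\sigma_n$ is eventually nonincreasing. Then, for every large $N$, there is an instance of size $1$ in $\R^4$, with $x_0=x_1=0$, on which
\[
\min_{1\le n\le N}\|e_n\|\ge\frac c{\sqrt N}.
\]
Consequently, on instances of size $1$, the worst-case number of iterations needed to reach $\|e_n\|<\varepsilon$ lies between $c\varepsilon^{-2}$ and $C\varepsilon^{-2}$ for all small $\varepsilon$.
\end{theorem}

\begin{proof}
Take $R=1$, $r=0$, $p_0=p_1=1$ and $\omega=(N+1)^{-1/2}$. Since $r=0$, the value $\eta(p)$ depends only on the argument of $p$. Put $t=\lim t_n>0$.

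\textbf{Claim 1.} The number $E:=\sum_{n\ge1}(n+1)(|\iota_n|+|q_n-p_n|)$ tends to $0$ as $\omega\to0$.

By \eqref{planar}, \eqref{iota} and induction, $p_n\to1$ for each fixed $n$. So each term of the series tends to $0$. The terms are dominated by the summable sequence $C\varepsilon_n/\alpha_n$, and the claim follows.

\textbf{Claim 2.} The solution of
\begin{equation}\label{ode}
\dot X=1-it\,\eta(X)X,\qquad X(0)=0,
\end{equation}
is unbounded, and $X(\tau)\ne0$ for all $\tau>0$.

The right side of \eqref{ode} is globally Lipschitz. Let $V(X)=\frac12|X|^2+\im X/(t\bar\eta)$. Along solutions,
\[
\dot V=\Big(1-\frac{\eta(X)}{\bar\eta}\Big)\re X=\delta\,h_0(X)\re X\ge0,
\]
with equality exactly when $\re X=0$. Since $X(\tau)=\tau+O(\tau^2)$ near $0$, we get $V(X(\tau))>0=V(0)$ for all $\tau>0$. Thus $X(\tau)\neq0$. A solution lying in $\{\re X=0\}$ satisfies $1+t\bar\eta\im X=0$, so it is the point $-i/(t\bar\eta)$, where $V<0$. If $X$ were bounded, it would converge to this point by Lemma~\ref{lem:lasalle}, which is impossible.

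Fix $T\ge c_2^{-2}$ with $|X(T)|\ge2/c_2$, and put $j=\lfloor T/\omega\rfloor$. For large $N$ we have $j<N$.

\textbf{Claim 3.} For small $\omega$, we have $|p_n|\ge c$ for all $n\le j$. Moreover, $|p_j|\to|X(T)|/T$ as $\omega\to0$.

By \eqref{planar}, the points $X_n=\omega np_n$ satisfy $X_1=\omega$ and
\begin{equation}\label{euler}
X_{n+1}=X_n+\omega-\frac{n+1}n\,t_n\,m\,\eta(X_n)X_n+\omega(n+1)\iota_n .
\end{equation}
Claim 1 and the discrete Gronwall inequality give $|X_n|\le C\omega n$ for $n\le j$. Hence \eqref{euler} is the Euler scheme for \eqref{ode} with step $\omega$, with perturbations of total size at most
\[
C\omega\sum_{n\le j}\Big(\Big|\frac{n+1}nt_n-t\Big|+\omega\Big)+\omega E .
\]
This tends to $0$. By Gronwall's inequality again, $\max_{n\le j}|X_n-X(\omega n)|\to0$, which gives the limit of $|p_j|$. Summing \eqref{euler} also gives $|p_n-1|\le E+C\omega n$. So there is $\tau_0\in(0,T)$ such that, for small $\omega$, we have $|p_n|\ge1/2$ whenever $\omega n\le\tau_0$. For $\tau_0\le\omega n\le T$ and small $\omega$, Claim 2 gives $|p_n|\ge\min_{[\tau_0,T]}|X|/(2T)>0$. This proves Claim 3.

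Now put $s=1/(c_2T)\le c_2$. For $j\le n\le N$ we have $\omega^2\le\alpha_n\le\omega/T=c_2s\omega$ and $|\iota_n|\le E\alpha_n$. Since $|X(T)|/T\ge2s$, Lemma~\ref{lem:persist} applies for large $N$ and gives $|p_n|\ge s/2$ on $[j,N]$. Together with Claims 1 and 3, this shows that $|q_n|\ge|p_n|-E\ge c$ for all $n\le N$. By \eqref{family}, $\|e_n\|\ge c\omega$ for these $n$. The upper bound on the number of iterations follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}[Parameters covered]
The main parameter set of \cite{UAA} has $\alpha_n=1/(n+1)$, $\sigma_n=0.8-\alpha_n$, $\mu=0.5$, $\lambda_1=1/(1.05L)$ and, in our notation, $\varepsilon_n=10/(n+1)^{2.1}$. It satisfies the hypotheses of all three lower bounds. This does not conflict with the thousandfold gain observed there: the solution of that test problem is the origin, which is the anchor itself.

In our examples $\lambda_n$ is constant, and $\mu$ may be any number in $(0,1)$ below $\lambda_1L$. So the lower bounds also hold when \eqref{lambda} is replaced by any constant stepsize in $(0,1/L)$. With $\beta_n=0$, this covers the method of Dey \cite{Dey} for parameters satisfying {\rm(A3)}.
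\end{remark}

\subsection{Acceleration with Matched Weights}

The examples above exploit the variation of the ratio between $\alpha_n$ and the step actually taken. To confirm that this is the cause of the slow rate, we now remove the variation. We omit inertia, and count $T_1$ below among the parameters.

\begin{algorithm}[H]
\caption{PCM with matched anchoring weights}\label{alg:2}
\begin{description}
\item[Step 0.] Take $x_1\in\HH$ and $T_1>0$, and put $n=1$.
\item[Step 1.] Compute \eqref{yd} with $w_n=x_n$. If $e_n=0$, stop.
\item[Step 2.] If $n$ is regular, take $\hat\eta_n\in[\frac12,\eta_n]$ and put $\tau_n=\gamma\hat\eta_n\lambda_n$. Otherwise put $\tau_n=0$. Compute
\[
T_{n+1}=T_n+\tau_n,\qquad x_{n+1}=\Big(1-\frac{\tau_n}{T_{n+1}}\Big)x_n-\frac{\tau_n}{\lambda_n}\,d_n .
\]
\item[Step 3.] Apply \eqref{lambda}, increase $n$ by one and return to Step 1.
\end{description}
\end{algorithm}

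We compare this algorithm with an exact anchored proximal sequence. Such comparisons were introduced, for other methods, by Yoon and Ryu \cite{YR25}. The potential in Claim~1 below is a variable-step form of the usual one \cite{Dia,SPR}.

\begin{theorem}\label{thm:matched}
On every instance of size $R$, Algorithm~\ref{alg:2} satisfies $\min_{n\le N}\|e_n\|\le CR/N$ for all $N\geq1$. If it does not stop, then $x_n\to P_\Omega(0)$ strongly.
\end{theorem}

\begin{proof}
There are at most $C$ irregular indices, and they change neither $x_n$ nor $T_n$. We may delete them, which affects only the constant in the bound. Then $c\le\tau_n\le C$ and $cn\le T_n\le Cn$. Let $x^*=P_\Omega(0)$ and $v_n=d_n/\lambda_n$. By Lemma~\ref{lem:mono}, there are points $\bar x_n$ and $\bar v_n\in(A+B)(\bar x_n)$ with
\[
\bar x_1=-T_1\bar v_1,\qquad\bar x_{n+1}=\frac{T_n}{T_{n+1}}\bar x_n-\tau_n\bar v_{n+1}.
\]
Since resolvents are nonexpansive, induction gives $\|\bar x_n-x^*\|\le R$.

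\textbf{Claim 1.} $\|\bar v_n\|\le2R/T_n$ and $\bar x_n\to x^*$.

The recursion can be written in the two forms
\begin{equation}\label{two}
\bar x_{n+1}-\bar x_n=-\frac{\tau_n}{T_n}(\bar x_{n+1}+T_{n+1}\bar v_{n+1})=-\frac{\tau_n}{T_{n+1}}(\bar x_n+T_{n+1}\bar v_{n+1}).
\end{equation}
In $\langle\bar v_{n+1},\bar x_{n+1}-\bar x_n\rangle\ge\langle\bar v_n,\bar x_{n+1}-\bar x_n\rangle$, we use the first form on the left and the second on the right. This gives
\[
T_{n+1}\langle\bar v_{n+1},\bar x_{n+1}\rangle+T_{n+1}^2\|\bar v_{n+1}\|^2\le T_n\langle\bar v_n,\bar x_n\rangle+T_nT_{n+1}\langle\bar v_n,\bar v_{n+1}\rangle .
\]
So $\Lambda_n=T_n\langle\bar v_n,\bar x_n\rangle+\frac12T_n^2\|\bar v_n\|^2$ is nonincreasing, and $\Lambda_1=-\frac12\|\bar x_1\|^2\le0$. Since $\langle\bar v_n,\bar x_n\rangle\ge\langle\bar v_n,x^*\rangle\ge-R\|\bar v_n\|$, the bound follows. Hence all weak cluster points of $\{\bar x_n\}$ lie in $\Omega$, and $\limsup\langle x^*,x^*-\bar x_n\rangle\le0$. With $\alpha_n=\tau_n/T_{n+1}$, monotonicity also gives
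\[
\|\bar x_{n+1}-x^*\|^2\le(1-\alpha_n)\|\bar x_n-x^*\|^2+2\alpha_n\langle x^*,x^*-\bar x_{n+1}\rangle .
\]
Lemma~\ref{lem:xu} shows that $\bar x_n\to x^*$.

\textbf{Claim 2.} Let $D_n=x_n-\bar x_n$. There is $n_0\le C$ such that, for $n\ge n_0$,
\[
T_{n+1}^2\|D_{n+1}\|^2+cT_{n+1}^2\|e_n\|^2\le T_n^2\|D_n\|^2+CR^2 .
\]

Put $\rho_n=R/T_{n+1}$. By Claim 1 and \eqref{two}, both $\|\bar v_{n+1}\|$ and $\|\bar x_{n+1}-\bar x_n\|$ are at most $C\rho_n$. Also, $\|e_n\|\le C\|v_n\|$ and $\langle v_n,e_n\rangle=\eta_n\lambda_n\|v_n\|^2\ge(\tau_n/\gamma)\|v_n\|^2$. We write $D_n=(y_n-\bar x_{n+1})+e_n+(\bar x_{n+1}-\bar x_n)$ and use $v_n\in(A+B)(y_n)$ to get
\[
\langle v_n-\bar v_{n+1},D_n\rangle\ge\frac{\tau_n}\gamma\|v_n\|^2-C\rho_n\|v_n\|-C\rho_n^2 .
\]
Since $D_{n+1}=(T_n/T_{n+1})D_n-\tau_n(v_n-\bar v_{n+1})$, it follows that
\[
\|D_{n+1}\|^2\le\frac{T_n^2}{T_{n+1}^2}\|D_n\|^2-\tau_n^2\Big(\frac{2T_n}{\gamma T_{n+1}}-1\Big)\|v_n\|^2+C\rho_n\|v_n\|+C\rho_n^2 .
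\]
As $\gamma<2$, the bracket is at least $c$ from some index $n_0\le C$ on. Young's inequality proves the claim.

By Lemma~\ref{lem:basic}, $\|D_{n_0}\|\le CR$, and $\|e_n\|\le CR$ for $n\le n_0$. Summing Claim 2 gives
\[
N^2\|D_{N+1}\|^2+\sum_{n\le N}n^2\|e_n\|^2\le CR^2N .
\]
This proves the rate. It also shows that $D_n\to0$, so $x_n\to x^*$ by Claim 1.
\end{proof}

\begin{remark}[Role of the step length]
Consider Algorithm~\ref{alg:1} without inertia, with a constant stepsize $\lambda\in(0,1/L)$, $\gamma=1$, $\sigma_n=1/2$ and $\alpha_n=1/(n+1)$. It reads
\[
x_{n+1}=\frac n{n+1}\,x_n-\frac12\,\eta_nd_n ,
\]
and by Theorem~\ref{thm:harmonic} it needs order $\varepsilon^{-2}$ iterations in the worst case. Now replace the optimal step length $\eta_n$ by Tseng's value $1$. The result is Algorithm~\ref{alg:2} with $\mu=\lambda L$, $\xi_n=0$, $\hat\eta_n=1/2$ and $T_1=\lambda/2$, which needs only $O(\varepsilon^{-1})$ iterations. The choice $\hat\eta_n=\eta_n$ in Algorithm~\ref{alg:2} also needs only $O(\varepsilon^{-1})$ iterations, and it keeps both the optimal step length and the adaptive rule \eqref{lambda}.
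\end{remark}

\section{Conclusion}\label{S:4}

The optimal step length of the projection--contraction method and Halpern anchoring with prescribed weights are each designed to speed up convergence, but together they can resonate. For DIPCM with its standard weights, the worst-case complexity has exact order $\varepsilon^{-2}$, and no other prescribed weights improve the last-iterate rate $n^{-1/2}$ by more than a logarithmic factor. Making the weights proportional to the steps gives the complexity $O(\varepsilon^{-1})$ with no additional operator evaluations.

Some questions remain. We do not know whether the logarithm in Theorem~\ref{thm:any} can be removed for irregular weights. Our examples depend on the horizon $N$, as is usual for worst-case bounds, and they use a general maximal monotone operator $A$. It is open whether the same lower bounds hold when $A$ is a normal cone, or when both operators are affine.

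\end{document}
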